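# Complete randomness up to null sets and the phase structure of random measures

Claude

*Autonomous unpublished manuscript*

**Abstract.** A random measure is completely random if its restrictions to any Borel set and to the complement are independent. We ask what remains if the two restrictions merely have a joint density with respect to the product of their marginal laws. For random bounded signed measures on a Polish space, we prove that such a density exists for every Borel set if and only if the law is dominated by a countable mixture of completely random laws. No bound, moment or uniformity is assumed. We give an equivalent condition on finite-dimensional histogram laws. For a general law on bounded signed measures, two-set partitions detect the mass that is singular to all completely random laws, up to a sharp factor two. The supremum of the mutual information between complementary restrictions equals, up to universal multiplicative and additive constants, the entropy cost of a description by completely random laws. Results are applied to the phases of random histogram limits, to a null-set form of Dirichlet neutrality and to Pólya trees.

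**Contents.** 1 Introduction · 2 Decoupling of random histogram limits · 3 Random histograms with bounded dependence · 4 Existence of completely random dominating laws · 5 Phase structure up to null sets · 6 Dirichlet-type and Pólya-tree histogram limits

## 1 Introduction

Most tractable random measures are built from independence. A random measure $\Phi$ on a space $\mathscr X$ is *completely random* if it gives independent masses to disjoint sets. By the theorem of Kingman (1967), it is then the sum of a fixed non-atomic measure, independent atoms at fixed locations, and a Poisson collection of atoms.

Kleijn (2024) places this theorem in a wider picture. He constructs random measures as limits of coherent random histograms and sorts the limits into four *phases*: absolutely-continuous, fixed-atomic, continuous-singular and random-atomic. The two atomic phases are singled out by complete randomness, up to normalization. He observes that a random non-atomic component requires dependence among the components of the histograms.

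A phase describes almost-sure behaviour, and such behaviour survives when the law is multiplied by a density, such as a Gibbs weight or a dominated likelihood. Independence does not survive, but a weaker property does. Let $\Pi$ be the law of $\Phi$, let $\Phi'$ be an independent copy, and write $\Pi^A$ for the law of $\Phi|_A+\Phi'|_{A^c}$. Complete randomness says that $\Pi=\Pi^A$ for all $A$. After a change of density we still have

$$
\Pi\ll\Pi^A\qquad\text{for every Borel set }A\subset\mathscr X.\tag{D}
$$

In statistical terms, (D) says that an observation of $\Phi$ in any region updates the law of the remainder by Bayes's formula.

*Does every law that satisfies (D) come from completely random laws by a change of density?* A single completely random law cannot always suffice: a random integer multiple of Lebesgue measure satisfies (D), and requires one for each integer. Our main result, theorem 4.2, says that countably many always suffice when $\Phi$ is a random bounded signed measure on a Polish space. The hypothesis provides a separate density for each $A$, with no relation between them. The conclusion provides reference laws that factorize over all $A$ simultaneously.

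We have not found this question in the literature, but its two-sided relative has a long history. If $\Pi$ is *equivalent* to every $\Pi^A$, then $L^2(\Pi)$ is a tensor product over every finite Borel partition. Such factorizations were studied by Araki and Woods (1966), and their probabilistic counterparts by Feldman (1971). Tsirelson and Vershik (1998) and Tsirelson (2004) showed that factorizations over smaller algebras of sets can be far from classical. Tsirelson (2014) answered Feldman's question on complete algebras. The closest result to ours is that of Vidmar (2023): the factorizable vectors of a complete Boolean algebra of type I factors on a separable Hilbert space are total. Our two-sided corollary 4.6 is the measure-class counterpart of that theorem. Under the one-sided condition (D), $L^2(\Pi)$ need not factorize, as the integer multiples of Lebesgue measure show, and we use a different method.

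The method is information-theoretic. Conditioning on random coordinates is a known way to reduce dependence (Montanari, 2008; Raghavendra and Tan, 2012). Austin (2020) proves that laws with small dual total correlation are mixtures of laws that are close to products in a normalized transportation metric. For histogram limits we need closeness in relative entropy or Hellinger affinity, with bounds that do not depend on the number of cells. The product test of Harrow and Montanaro (2013) gives a bound of this dimension-free kind in terms of average purity. Here we start from a bound in probability on a log-likelihood ratio, of arbitrary size.

Section 2 introduces decoupled laws and a compactness lemma. Section 3 proves the dimension-free estimates for a single random histogram. Section 4 shows that (D) automatically holds uniformly in $A$, and derives the main theorem and its quantitative forms. Section 5 draws the consequences for phases. Section 6 treats Dirichlet-type neutrality and Pólya trees. The latter show that (D) cannot be restricted to a generating algebra of sets, and that a purely atomic histogram limit can be singular to every normalized completely random law.

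## 2 Decoupling of random histogram limits

### 2.1 Measures, partitions and decoupled laws

Throughout, $\mathscr X$ is a Polish space with Borel $\sigma$-algebra $\mathscr B$. The space $M=M_b(\mathscr X)$ of bounded signed Borel measures carries the $\sigma$-algebra generated by the evaluations. A *random measure* is a random element $\Phi\sim\Pi$ of $M$, and $\mathbb P$ and $\mathbb E$ refer to the underlying probability space.

Let $\mathscr A_0$ be the directed set of all finite Borel partitions. Fix a refining sequence $\mathscr A=(\alpha_n)$ in $\mathscr A_0$ that *resolves* $\mathscr X$, meaning that the countable algebra $\mathscr R=\bigcup_n\sigma(\alpha_n)$ generates $\mathscr B$. The histogram $\Phi_\alpha=(\Phi(A):A\in\alpha)$ has law $\Pi_\alpha$.

The restriction $\Phi|_A$ has law $\Pi|_A$. For $\alpha\in\mathscr A_0$ we identify $M$ with $\prod_{A\in\alpha}M_b(A)$.

**Definition 2.1.** The *decouplings* of $\Pi$ along $\alpha\in\mathscr A_0$ and along $A\in\mathscr B$ are

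$$
\Pi^\alpha=\bigotimes_{A\in\alpha}\Pi|_A,\qquad \Pi^A=\Pi|_A\otimes\Pi|_{A^c}.
$$

A law $\Lambda$ is *completely random* if $\Lambda=\Lambda^A$ for all $A\in\mathscr B$. Equivalently, $\Lambda=\Lambda^\alpha$ for all $\alpha\in\mathscr A_0$.

For $A\in\sigma(\alpha)$, we write $\Pi_\alpha^A$ for the law of the $\alpha$-histogram under $\Pi^A$. It is the product of two complementary marginals of $\Pi_\alpha$.

We compare probability measures $\mu,\nu$ through the relative entropy $D(\mu\|\nu)$, and through

$$
\rho(\mu,\nu)=\int\sqrt{d\mu\,d\nu},\qquad u_L(\mu,\nu)=\|\mu-\mu\wedge L\nu\|\quad(L\ge1),
$$

where $\|\cdot\|$ is the total-variational norm. As $L\to\infty$, $u_L(\mu,\nu)$ decreases to the mass $s(\mu,\nu)$ of the $\nu$-singular part of $\mu$.

We use three standard properties of $D$, $-\rho$ and $u_L$ (see Liese and Vajda, 1987). They do not increase under measurable mappings. They are the limits of their values on any increasing, generating sequence of $\sigma$-algebras. On a compact metric space they are jointly lower semicontinuous for weak convergence, by which we always mean convergence against continuous functions. We also use that the product of the marginals of $\mu$ minimizes $D(\mu\|\nu)$ among product laws $\nu$. Logarithms are natural.

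**Lemma 2.2.** *Let $\alpha,\beta\in\mathscr A_0$, with coarsest common refinement $\alpha\vee\beta$.*

*(i.) If $\Pi$ is dominated by some product law over the cells of $\alpha$, then $\Pi\ll\Pi^\alpha$.*

*(ii.) $\Pi\ll\Pi^{\alpha\vee\beta}$ if and only if $\Pi\ll\Pi^\alpha$ and $\Pi\ll\Pi^\beta$.*

*Proof.* If $\Pi\ll\bigotimes_A\nu_A$, then $\Pi|_A\ll\nu_A$. The product of the sets $\{d\Pi|_A/d\nu_A>0\}$ carries $\Pi$, and on this set $\bigotimes_A\nu_A$ is dominated by $\Pi^\alpha$. This proves (i.).

A product over $\alpha\vee\beta$ is also a product over $\alpha$ and over $\beta$, so (i.) gives one direction of (ii.). For the other, take marginals in $\Pi\ll\Pi^\beta$ to get $\Pi|_A\ll\bigotimes_{B\in\beta}\Pi|_{A\cap B}$. Hence $\Pi\ll\Pi^\alpha\ll\Pi^{\alpha\vee\beta}$. □

In particular, (D) passes from $\Pi$ to every law dominated by $\Pi$. Furthermore, a countable mixture $\Lambda=\sum_kw_k\Lambda_k$ of completely random laws satisfies $\Lambda\ll\Lambda^\alpha$ for all $\alpha$, because $w_k^{|\alpha|}\Lambda_k\le\Lambda^\alpha$.

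### 2.2 Information densities

When $\Pi\ll\Pi^A$, define the almost surely finite random variable

$$
i_A=\log\frac{d\Pi}{d\Pi^A}(\Phi).
$$

Since $u_L(\Pi,\Pi^A)=\mathbb E(1-Le^{-i_A})_+$, we have

$$
\tfrac12\,\mathbb P(i_A>\log 2L)\le u_L(\Pi,\Pi^A)\le\mathbb P(i_A>\log L).\tag{1}
$$

The variables $i_A$ need not be integrable. Nevertheless they satisfy a triangle inequality with an integrable error.

**Lemma 2.3.** *Assume (D). If $C$ lies in the algebra generated by $A$ and $B$, then*

$$
i_C\le i_A+2i_B+\Delta
$$

*for a random variable $\Delta\ge0$ with $\mathbb E\Delta\le4$. Consequently, if $C$ is the union or the symmetric difference of $A_1,\dots,A_k$, then for $\ell\ge0$ and $\epsilon>0$,*

$$
\mathbb P\Bigl(\max_{j\le k}i_{A_j}\le\ell,\ \ i_C>2k\ell+4k/\epsilon\Bigr)\le\epsilon.\tag{2}
$$

*Proof.* Let $\gamma$ be the partition generated by $A$ and $B$. By lemma 2.2, $\Pi$ has a density $p$ with respect to $\Pi^\gamma$. For $E\in\sigma(\gamma)$, let $p_E$ be the density of $\Pi|_E$ with respect to $\Pi^\gamma|_E$, viewed as a function on $M$. Then $i_E=\log(p/(p_Ep_{E^c}))$, so that almost surely

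$$
i_C-i_A-2i_B=\log\frac1{p_C}+\log\frac1{p_{C^c}}+\log\bigl(p_Ae^{-i_B}\bigr)+\log\bigl(p_{A^c}e^{-i_B}\bigr).
$$

Each of the four arguments has expectation at most one. Indeed, $\mathbb E(1/p_C)=\Pi^\gamma(p_C>0)$. Also $\mathbb E(p_Ae^{-i_B})\le\int p_A\,d\Pi^B=1$, because $\Pi^B|_A=\Pi^\gamma|_A$. The same holds for the complements. Since $\log y\le y$, we may take $\Delta$ to be the sum of the four arguments.

Adjoining the sets $A_j$ one at a time gives $i_C\le2\sum_j(i_{A_j})_++\Delta'$, with $\Delta'\ge0$ and $\mathbb E\Delta'\le4k$. Markov's inequality yields (2). □

### 2.3 Limits of histograms with independent components

The space $M$ is standard Borel. Indeed, $\Phi^+(B)=\sup_{R\in\mathscr R}\Phi(B\cap R)$ is measurable, so the Jordan decomposition identifies $M$ with the Borel set of mutually singular pairs of bounded positive measures. By the Lusin–Souslin theorem, $\Phi\mapsto(\Phi(R):R\in\mathscr R)$ embeds $M$ as a Borel subset of $[-\infty,\infty]^{\mathscr R}$. Let $N$ be its closure, a compact metrizable space.

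For a law $\Pi$ on $M$, define the *control measure*

$$
Q(B)=\mathbb E\,\frac{|\Phi|(B)}{1+\|\Phi\|}.
$$

With the distance $Q(A\triangle B)$, the Borel sets modulo $Q$-null sets form a complete metric space in which $\mathscr R$ is dense. If $A_n\to A$ in this space, then $\|\Phi|_{A_n}-\Phi|_A\|\to0$ in probability, and so $\Pi^{A_n}\to\Pi^A$ weakly on $N$. Therefore

$$
A\mapsto u_L(\Pi,\Pi^A)\ \text{ is lower semicontinuous.}\tag{3}
$$

**Lemma 2.4.** *Let $\Lambda_n$, for infinitely many $n$, be laws on $M$ with $\Lambda_n=\Lambda_n^{\alpha_n}$. There are a subsequence and a completely random law $\Lambda$ on $M$ with the following property. Whenever laws $\Xi_n$ converge weakly on $N$ along this subsequence, to a law $\Xi$ carried by $M$,*

$$
\rho(\Xi,\Lambda)\ge\limsup_n\rho(\Xi_n,\Lambda_n),\qquad D(\Xi\|\Lambda)\le\liminf_nD(\Xi_n\|\Lambda_n).
$$

*Proof.* Pass to a subsequence that converges weakly on $N$ to $\bar\Lambda$. By semicontinuity, both inequalities hold with $\bar\Lambda$ in place of $\Lambda$. If $\bar\Lambda(M)=0$, they hold for any $\Lambda$. Otherwise put $\Lambda=\bar\Lambda(\cdot\,|M)$, which can only improve both inequalities. It remains to prove that $\Lambda$ is completely random.

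For $A\in\mathscr R$, restriction to $A$ extends to the continuous mapping $\omega\mapsto\omega|_A=(\omega(R\cap A):R\in\mathscr R)$ of $N$ into itself. For $\omega\in N$, the relation

$$
\omega(R)=\omega(R\cap A)+\omega(R\cap A^c)
$$

holds whenever both terms on the right are finite. Hence

$$
M=\{\omega|_A\in M\}\cap\{\omega|_{A^c}\in M\}.
$$

The two restrictions are independent under $\Lambda_n$ for large $n$, and therefore under $\bar\Lambda$. They remain independent after conditioning on this product event. Thus $\Lambda=\Lambda^A$ for $A\in\mathscr R$. Approximation in the control measure of $\Lambda$ extends the equality to all $A\in\mathscr B$. □

We apply the lemma to *rounded histograms*. Choose a point $z_A$ in each $A\in\alpha_n$. Choose a measurable $r_n:\mathbb R\to\mathbb R$ with finite range, such that $|r_n(t)-t|\le1/(n|\alpha_n|)$ for $|t|\le n$. Put

$$
\widetilde\Phi_n=\sum_{A\in\alpha_n}r_n(\Phi(A))\,\delta_{z_A}\sim\widetilde\Pi_n.
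$$

Then $\widetilde\Phi_n(R)\to\Phi(R)$ for every $R\in\mathscr R$, so $\widetilde\Pi_n\to\Pi$ weakly on $N$. We identify $\widetilde\Phi_n$ with its finite-valued vector of weights. Under this identification, any product law for the weights is admissible as $\Lambda_n$ in lemma 2.4.

## 3 Random histograms with bounded dependence

In this section $J$ is a finite set and $X=(X_j:j\in J)\sim\mu$ is a real random vector with finitely many values. It is a random measure on $J$ that satisfies (D) automatically, so $i_S$ is defined for $S\subset J$. A *product law* is a law under which all coordinates are independent. None of the bounds below depends on $J$ or on the number of values.

### 3.1 Bounded mutual information

Write $H$ for entropy and $I$ for mutual information, and set

$$
\bar I(\mu)=2^{-|J|}\sum_{S\subset J}I(X_S;X_{S^c}).
$$

This is at most the total correlation and at most the dual total correlation, and it can be much smaller than both. For example, take $n$ copies of one fair bit together with, independently, $n$ fair bits conditioned to have even sum. Then $\bar I\le2\log2$, whereas both correlations equal $n\log2$.

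**Lemma 3.1.** *There are a finite-valued random variable $Z$, defined jointly with $X$, and product laws $\nu_z$ such that*

$$
I(X;Z)\le2\bar I(\mu),\qquad\mathbb E\log\frac{\mu(X)}{\nu_Z(X)}\le\bar I(\mu).
$$

*Proof.* Let $S_t\subset J$ contain each index independently with probability $t$. Let $h(t)$ be the average of $H(X_{S_t})$ over $S_t$. Then $h'(t)$ is the average of $\sum_jH(X_j\,|\,X_{S_t\setminus\{j\}})$. Conditioning reduces entropy, so $h$ is concave, a form of the inequalities of Han (1978). As $h(0)=0$,

$$
h'(\tfrac12)\le2h(\tfrac12)=H(X)+\bar I(\mu).\tag{4}
$$

Choose $S\subset J$ uniformly and independently of $X$, and write $U=X_S$ and $V=X_{S^c}$. Given $(S,X)$, draw $V'$ from the conditional law of $V$ given $U$. Independently, draw $U'$ from the conditional law of $U$ given $V$. For fixed $S$, both $(U,V')$ and $(U',V)$ have law $\mu$, and

$$
I(X;U',V')\le H(U')+H(V')-H(U'|V)-H(V'|U)=2I(U;V).
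$$

So $Z=(S,U',V')$ satisfies the first inequality.

For $z=(S,u',v')$ define

$$
\nu_z(x)=\prod_{j\in S}\mathbb P(X_j=x_j\,|\,X_{S^c}=v')\ \prod_{j\notin S}\mathbb P(X_j=x_j\,|\,X_S=u').
$$

For fixed $S$, the expectation of $-\log\nu_Z(X)$ is

$$
\sum_{j\in S}H(X_j\,|\,X_{S^c})+\sum_{j\notin S}H(X_j\,|\,X_S).
$$

Each of the two sums has average $\frac12h'(\frac12)$ over $S$. Subtract $H(X)$ and use (4). □

To replace $Z$ by a variable of small entropy, we use the *strong functional representation lemma* (Li and El Gamal, 2018, theorem 1 and inequality (1)). It states that for finite-valued $X$ and $Z$ there are a finite-valued $W$, independent of $X$, and a function $g$, such that $(X,g(X,W))$ has the law of $(X,Z)$ and

$$
H\bigl(g(X,W)\,|\,W\bigr)\le I(X;Z)+\log\Bigl(1+\frac{I(X;Z)}{\log2}\Bigr)+4\log2.\tag{5}
$$

It is needed only for part (ii.) below and for theorem 4.5.

**Proposition 3.2.**

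*(i.) Some product law $\nu$ satisfies $\rho(\mu,\nu)^2\ge e^{-5\bar I(\mu)}$.*

*(ii.) There are a finite mixture representation $\mu=\sum_kw_k\mu_k$ and product laws $\nu_k$ such that*

$$
H(w)+\sum_kw_kD(\mu_k\|\nu_k)\le6\bar I(\mu)+8.
$$

*Proof.* Take $Z$ from lemma 3.1, and let $\mu_z$ be the law of $X$ given $Z=z$. Jensen's inequality gives

$$
-2\log\rho(\mu,\nu_z)\le\sum_x\mu_z(x)\Bigl(2\log\frac{\mu_z(x)}{\mu(x)}+\log\frac{\mu(x)}{\nu_z(x)}\Bigr).
$$

The average of the right-hand side over $Z$ is at most $2I(X;Z)+\bar I\le5\bar I$. This proves (i.).

For (ii.), fix a value $a$ of $W$. Decompose $\mu$ by conditioning on the value $z$ of $g(X,a)$, and compare that component with $\nu_z$. The quantity to be bounded then equals

$$
2H(g(X,a))+\mathbb E\log\frac{\mu(X)}{\nu_{g(X,a)}(X)}.
$$

By (5) and lemma 3.1, its average over $a$ is at most $5\bar I+2\log(1+3\bar I)+8\log2$. Since $2\log(1+3t)\le t+2$ for $t\ge0$, some $a$ gives the stated bound. □

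### 3.2 Information that is bounded in probability

Condition (D) does not make any mutual information finite. One would like to discard the outcomes for which $i_S$ is large, but these outcomes depend on $S$. We remove this dependence by writing each $S$ as a symmetric difference of two random sets, as in the self-correction argument of Blum, Luby and Rubinfeld (1993).

**Proposition 3.3.** *Let $\ell\ge0$. If $\mathbb P(i_S>\ell)\le1/8$ for all $S\subset J$, then some product law $\nu$ satisfies*

$$
\rho(\mu,\nu)^2\ge e^{-15\ell-85}.
$$

*Proof.* Let $\Gamma$ be the set of $x$ with $\mu(x)>0$ such that $i_S(x)>\ell$ for at most a quarter of all $S$. By Markov's inequality, $\mu(\Gamma)\ge1/2$.

Fix $S$. For each $R\subset J$, lemma 2.3 gives

$$
i_S\le i_R+2i_{R\triangle S}+\Delta_R,\qquad\Delta_R\ge0,\quad\mathbb E\Delta_R\le4.
$$

For $x\in\Gamma$, at least half of all $R$ satisfy both $i_R(x)\le\ell$ and $i_{R\triangle S}(x)\le\ell$. Therefore

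$$
1_\Gamma\,(i_S-3\ell)_+\le2\cdot2^{-|J|}\sum_R\Delta_R .
$$

Under $\mu'=\mu(\cdot\,|\Gamma)$, the expectation of $i_S$ is thus at most $3\ell+16$. The mutual information of $X_S$ and $X_{S^c}$ under $\mu'$ is at most

$$
D(\mu'\|\mu^S)=\log\frac1{\mu(\Gamma)}+\int i_S\,d\mu'\le3\ell+16+\log2.
$$

This holds for every $S$, with the same $\Gamma$. Apply proposition 3.2(i.) to $\mu'$, and note that $\rho(\mu,\nu)^2\ge\frac12\rho(\mu',\nu)^2$. □

## 4 Existence of completely random dominating laws

### 4.1 Uniform boundedness

The next proposition is the step that needs (D) for all Borel sets. Its proof starts with the classical Baire argument for the Nikodym and Vitali–Hahn–Saks theorems. That argument controls small sets only, and a union bound over many small sets would lose control of the exceptional probability. Steps 2 and 3 avoid the union bound.

**Proposition 4.1.** *If $\Pi$ satisfies (D), then*

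$$
\lim_{\ell\to\infty}\ \sup_{A\in\mathscr B}\mathbb P(i_A>\ell)=0.
$$

*Proof.* Suppose, to the contrary, that for some $\theta\in(0,1)$ the supremum exceeds $\theta$ for every $\ell$.

*Step 1: small sets.* By (3), the sets $\{A:u_L(\Pi,\Pi^A)\le\theta/48\}$, $L\in\mathbb N$, are closed. By (D) they cover the metric space of subsection 2.3. By Baire's theorem, one of them contains a closed ball of radius $\eta>0$ around some $A_*$. By (1), $\mathbb P(i_A>\log2L)\le\theta/24$ throughout this ball.

If $Q(B)\le\eta$, then $B=A_*\triangle(A_*\triangle B)$ is the symmetric difference of two sets in the ball. Inequality (2) with $\epsilon=\theta/24$ gives a constant $\ell_1>0$ such that

$$
\mathbb P(i_B>\ell_1)\le\theta/8\qquad\text{whenever }Q(B)\le\eta.
$$

*Step 2: uniformly random sets.* Choose $k$ so large that $t=1-2^{-1/k}\le\eta\theta/8$. Put $\delta=2^{-k-2}\theta$ and $\ell_2=2k\ell_1+4k/\delta$. Let $\alpha\in\mathscr A_0$ be arbitrary, and let $S$ be uniform on $\sigma(\alpha)$ and independent of $\Phi$. We claim that

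$$
\mathbb P\bigl(E\cap\{i_S\le\ell_2\}\bigr)\ge\delta\qquad\text{for all }E\in\sigma(\Phi)\text{ with }\mathbb P(E)\ge\theta.\tag{6}
$$

Let $B_1,\dots,B_k$ be independent of each other and of $\Phi$, each containing every cell of $\alpha$ independently with probability $t$. Their union is uniform on $\sigma(\alpha)$, so we may take it to be $S$.

Since $\mathbb EQ(B_1)\le t$, step 1 gives $\mathbb P(i_{B_1}>\ell_1)\le t/\eta+\theta/8\le\theta/4$. Hence $\mathbb P(i_{B_1}\le\ell_1\,|\,\Phi)\ge1/2$ outside an event of probability at most $\theta/2$. By conditional independence given $\Phi$,

$$
\mathbb P\Bigl(E\cap\bigl\{\max_ji_{B_j}\le\ell_1\bigr\}\Bigr)\ge2^{-k}\,\theta/2=2\delta.
$$

Inequality (2) with $\epsilon=\delta$, applied conditionally on $B_1,\dots,B_k$, proves (6).

*Step 3: almost disjoint events.* Fix an integer $m>2/\delta$ and put $\epsilon=m^{-2}$. We choose $A_1,\dots,A_m$ recursively. Given the sets $A_j$ for $j<n$, take $t_n\ge\ell_2$ with $\mathbb P(i_{A_j}>t_n)\le\epsilon$ for all $j<n$. Then use our supposition to find $A_n$ for which

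$$
E_n=\{i_{A_n}>6t_n+12/\epsilon\}
$$

has probability greater than $\theta$.

Let $\alpha$ be generated by $A_1,\dots,A_m$, let $S$ be as in step 2, and put

$$
F_n=E_n\cap\{i_{S\triangle A_n}\le\ell_2\}.
$$

The set $S\triangle A_n$ is again uniform and independent of $\Phi$, so $\mathbb P(F_n)\ge\delta$ by (6). For $j<n$ we have

$$
A_n=A_j\triangle(S\triangle A_j)\triangle(S\triangle A_n).
$$

By (2), applied conditionally on $S$, the event $F_j\cap F_n\cap\{i_{A_j}\le t_n\}$ has probability at most $\epsilon$. Thus $\mathbb P(F_j\cap F_n)\le2\epsilon$, and

$$
\mathbb P\Bigl(\bigcup_{n\le m}F_n\Bigr)\ge m\delta-m(m-1)\epsilon>1,
$$

a contradiction. □

### 4.2 Necessary and sufficient conditions

Let $\mathscr C$ be the set of countable mixtures of completely random laws on $M$. The infimum

$$
s(\Pi)=\inf_{\Lambda\in\mathscr C}s(\Pi,\Lambda)
$$

is attained, namely by any mixture with positive weights of a minimizing sequence. The Lebesgue decomposition with respect to a minimizer gives a measurable set $\Omega_*\subset M$ with $\Pi(\Omega_*)=1-s(\Pi)$. On $\Omega_*$, the law $\Pi$ is dominated by a member of $\mathscr C$. By minimality, on the complement it is singular to every completely random law.

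**Theorem 4.2** (Complete randomness up to null sets). *Let $\mathscr X$ be Polish, let $\mathscr A$ be a refining sequence of finite Borel partitions that resolves $\mathscr X$, and let $\Pi$ be a law on $M_b(\mathscr X)$. The following are equivalent.*

*(i.) $\Pi\ll\Pi^A$ for every Borel set $A$.*

*(ii.) For every $\epsilon>0$ there is an $L\ge1$ such that*

$$
\bigl\|\Pi_\alpha-\Pi_\alpha\wedge L\,\Pi^A_\alpha\bigr\|\le\epsilon\qquad\text{for all }\alpha\in\mathscr A,\ A\in\sigma(\alpha).\tag{D-hist}
$$

*(iii.) There are completely random laws $\Lambda_1,\Lambda_2,\dots$ on $M_b(\mathscr X)$ with $\Pi\ll\sum_k2^{-k}\Lambda_k$.*

*If $\Pi$ is carried by positive measures, the $\Lambda_k$ can be chosen with the same property.*

*Proof.* Assume (i.). Proposition 4.1 and (1) show that $u_L(\Pi,\Pi^A)\to0$ uniformly in $A$. Projection onto histograms gives (ii.).

Assume (ii.). For $A\in\mathscr R$, refinement of $\alpha$ gives $u_L(\Pi,\Pi^A)\le\epsilon$. By (3) and the density of $\mathscr R$, the bound holds for all Borel sets. This proves (i.).

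Next we show that a law satisfying (ii.) is not singular to all completely random laws. Take $L$ corresponding to $\epsilon=1/16$. Rounding acts on each coordinate separately, so the bound in (D-hist) also holds for the rounded histograms. By (1), proposition 3.3 applies to each $\widetilde\Pi_n$ with $\ell=\log2L$. Lemma 2.4 turns the resulting product laws into a completely random law $\Lambda$ with

$$
\rho(\Pi,\Lambda)^2\ge e^{-85}(2L)^{-15}>0.
$$

Now assume (i.), and suppose that $s(\Pi)>0$. By lemma 2.2, $\Pi(\cdot\,|\Omega_*^c)$ satisfies (i.), and hence (ii.). But it is singular to all completely random laws, which contradicts the previous paragraph. So $s(\Pi)=0$, which is (iii.).

That (iii.) implies (i.) follows from the remarks after lemma 2.2. Finally, $\{\Phi\ge0\}$ is a product event across every $A$, so conditioning on it preserves complete randomness. Condition each $\Lambda_k$ on this event, discarding those for which it is null. □

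Condition (D-hist) parallels condition (P-weak) of Kleijn (2024). There, a uniform truncation bound on the histograms gives domination of the random measure. Here, a uniform truncation bound on their laws gives domination of its law.

### 4.3 The singular mass

When (D) fails, decoupling still identifies the part of the law that is dominated by a member of $\mathscr C$.

**Theorem 4.3.** *For every law $\Pi$ on $M_b(\mathscr X)$, with $\mathscr X$ Polish,*

$$
s(\Pi)=\sup_{\alpha\in\mathscr A_0}s(\Pi,\Pi^\alpha),\qquad\tfrac12\,s(\Pi)\le\sup_{A\in\mathscr B}s(\Pi,\Pi^A)\le s(\Pi).
$$

*Proof.* All subsets of $M$ are taken modulo $\Pi$-null sets. Let $\Omega_\alpha$ be the largest set on which $\Pi$ is dominated by $\Pi^\alpha$, and define $\Omega_A$ similarly. By lemma 2.2(i.), applied to conditioned laws, $\Omega_\alpha$ is also the largest set on which $\Pi$ is dominated by some product law over $\alpha$. Lemma 2.2(ii.) then gives

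$$
\Omega_{\alpha\vee\beta}=\Omega_\alpha\cap\Omega_\beta.\tag{7}
$$

So the essential intersection $\Omega_\infty$ of these sets has probability $\inf_\alpha\Pi(\Omega_\alpha)$.

Every member of $\mathscr C$ is dominated by its decouplings, so $\Omega_*\subset\Omega_\infty$. Conversely, if $\Pi(\Omega_\infty)>0$, then $\Pi(\cdot\,|\Omega_\infty)$ satisfies (D), and theorem 4.2 gives $\Omega_\infty\subset\Omega_*$. This proves the equality and the upper bound.

Fix $\alpha$. By (7), for almost every $\Phi\notin\Omega_\alpha$ the collection $\{A\in\sigma(\alpha):\Phi\in\Omega_A\}$ is a proper subalgebra of $\sigma(\alpha)$. It therefore contains at most half of the sets. So the average of $s(\Pi,\Pi^A)$ over $A\in\sigma(\alpha)$ is at least $\frac12s(\Pi,\Pi^\alpha)$, which proves the lower bound. □

**Example 4.4.** Both constants are sharp. On $\mathscr X=\{1,\dots,n\}$, $n\ge2$, let $\Phi=U(\delta_i+\delta_j)$. Here $\{i,j\}$ is a uniformly chosen pair, and $U$ is independent and uniform on $(0,1)$. Two independent variables can agree with positive probability only at atoms of their laws, so $s(\Pi)=1$. For the same reason, the pairs separated by $A$ contribute a part that is singular to $\Pi^A$. Each other pair contributes a product across $A$. Hence

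$$
s(\Pi,\Pi^A)=|A|\,(n-|A|)\Big/\binom n2 .
$$

The maximum over $A$ equals $1$ for $n=2$ and tends to $1/2$ as $n\to\infty$. □

### 4.4 Finite mutual information

We compare three measures of dependence. The first uses only histogram laws, and the second uses all Borel sets:

$$
\bar I(\Pi)=\liminf_{n\to\infty}\,2^{-|\alpha_n|}\!\!\sum_{A\in\sigma(\alpha_n)}\!\!D(\Pi_{\alpha_n}\|\Pi_{\alpha_n}^A),\qquad I^*(\Pi)=\sup_{A\in\mathscr B}D(\Pi\|\Pi^A).
$$

The third is the entropy cost of a description by completely random laws,

$$
K(\Pi)=\inf\Bigl\{H(w)+\sum_kw_kD(\Xi_k\|\Lambda_k)\Bigr\}.
$$

The infimum runs over all countable mixture representations $\Pi=\sum_kw_k\Xi_k$ and all completely random laws $\Lambda_k$.

**Theorem 4.5.** *For $\mathscr X$ and $\mathscr A$ as in theorem 4.2 and every law $\Pi$ on $M_b(\mathscr X)$,*

$$
\bar I(\Pi)\le I^*(\Pi)\le K(\Pi)\le6\bar I(\Pi)+8.
$$

*Moreover, some completely random law $\Lambda$ satisfies $\rho(\Pi,\Lambda)^2\ge e^{-5\bar I(\Pi)}$.*

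*Proof.* The first inequality follows by projection onto histograms. For the second, let $Z$ be the index in a mixture representation. The chain rule gives

$$
I(\Phi|_A;\Phi|_{A^c})\le H(Z)+\sum_kw_kD(\Xi_k\|\Xi_k^A)\le H(w)+\sum_kw_kD(\Xi_k\|\Lambda_k).
$$

For the remaining assertions, assume that $\bar I(\Pi)<\infty$ and pass to a subsequence that realizes the lower limit. Rounding does not increase mutual information. So proposition 3.2(i.) and lemma 2.4 give the bound on the affinity.

Proposition 3.2(ii.) gives representations $\widetilde\Pi_n=\sum_kw_{n,k}\Xi_{n,k}$ and product laws $\Lambda_{n,k}$, whose costs have upper limit at most $6\bar I(\Pi)+8$. Order the weights decreasingly and pad the mixtures with terms of weight zero. Then $w_{n,k}\le1/k$, so for $m\ge2$,

$$
\sum_{k\ge m}w_{n,k}\le H(w_n)/\log m.
$$

Choose a diagonal subsequence along which, for every $k$, we have $w_{n,k}\to w_k$, we have $\Xi_{n,k}\to\Xi_k$ weakly on $N$, and lemma 2.4 provides a law $\Lambda_k$ for $(\Lambda_{n,k})_n$. The tail bound implies that $\Pi=\sum_kw_k\Xi_k$. In particular, $\Xi_k$ is carried by $M$ whenever $w_k>0$. Lemma 2.4 and Fatou's lemma bound the cost of this representation by $6\bar I(\Pi)+8$. □

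### 4.5 Equivalent laws

If absolute continuity holds in both directions, the mixture reduces to one term. This is the statement that corresponds to the theorem of Vidmar (2023). Its derivation from theorem 4.2 uses Hellinger sums in the manner of Kakutani (1948).

**Corollary 4.6.** *A law $\Pi$ on $M_b(\mathscr X)$ is equivalent to $\Pi^A$ for every Borel set $A$ if and only if it is equivalent to a completely random law.*

*Proof.* If $\Pi$ is equivalent to a completely random $\Lambda$, then $\Pi^A$ is equivalent to $\Lambda^A=\Lambda$.

Conversely, assume that $\Pi$ is equivalent to every $\Pi^A$. The absolutely continuous part of one product law with respect to another is a product measure. Hence the $\Pi$-absolutely continuous part of any completely random law is a multiple of a completely random law. We may therefore take $\Lambda_k\ll\Pi$ in theorem 4.2. For the same reason, it suffices to find one completely random law that dominates all the $\Lambda_k$.

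Put $h_k(B)=1-\rho(\Lambda_1|_B,\Lambda_k|_B)$. Let $d_k(B)$ be the supremum of $\sum_jh_k(B_j)$ over finite Borel partitions $(B_j)$ of $B$. The function $1-h_k$ is multiplicative over disjoint sets, so $h_k$ and $d_k$ are subadditive. We claim that $d_k(\mathscr X)<\infty$.

If $d_k(B)=\infty$, take a partition of $B$ with sum at least $3$, and group its cells into two sets with sums at least $1$. Both sets have $1-h_k\le1/e$, and at least one has $d_k=\infty$. So if the claim fails, iteration gives disjoint sets $B_1,B_2,\dots$ with $1-h_k(B_j)\le1/e$. For each union $B$ of some of these sets, $\Lambda_k|_B\otimes\Lambda_1|_{B^c}$ is dominated by $\Pi^B$, and hence by $\Pi$. These uncountably many laws have pairwise affinities at most $1/e$. This contradicts the separability of $L^2(\Pi)$, and proves the claim.

Choose weights $w_k>0$ with sum one, such that $c=\sum_kw_kd_k(\mathscr X)<\infty$. Put

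$$
\Theta_n=\bigotimes_{A\in\alpha_n}\Bigl(\sum_lw_l\,\Lambda_l|_A\Bigr).
$$

If $f=d\mu/d\nu\le1/w$ with $0<w\le1$, then $D(\mu\|\nu)\le\int(f-1)^2d\nu\le8(1-\rho(\mu,\nu))/w$. Concavity of $\rho$ and the Hellinger triangle inequality give, for $A\in\alpha_n$,

$$
1-\rho(\Lambda_k|_A,\Theta_n|_A)\le2h_k(A)+2\sum_lw_lh_l(A).
$$

Summing over the cells, $D(\Lambda_k\|\Theta_n)\le16(d_k(\mathscr X)+c)/w_k$ for all $n$. Lemma 2.4 now gives a completely random $\Theta$ with $D(\Lambda_k\|\Theta)<\infty$ for every $k$. □

## 5 Phase structure up to null sets

We use the following part of Kingman's theorem: the non-atomic part of a bounded, positive, completely random measure on a Polish space is almost surely constant (Kingman, 1967). It extends to signed measures, because $\Phi^+$ and $\Phi^-$ are completely random whenever $\Phi$ is. By theorem 4.2,

$$
\text{under (D), the non-atomic part of }\Phi\text{ has a countably supported law.}\tag{8}
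$$

For probability measures, the constraint $P(A)+P(A^c)=1$ calls for a normalization. By a *normalized completely random law* we mean the law of $\xi/\xi(\mathscr X)$ given $\xi\ne0$. Here $\xi$ is bounded, positive, completely random and not almost surely zero.

**Theorem 5.1.** *Let $P$ be a random probability measure on a Polish space, with mean measure $G$. The following are equivalent.*

*(i.) The law of $P$ is dominated by a countable mixture of normalized completely random laws.*

*(ii.) There is a random variable $0<T<\infty$, defined jointly with $P$, such that $TP$ satisfies (D).*

*In that case there are fixed non-atomic measures $\lambda_1,\lambda_2,\ldots\ll G$ such that, almost surely, the non-atomic part of $P$ equals $\lambda_k/T$ for some $k$.*

*Proof.* Under (ii.), apply theorem 4.2 to $TP$ with positive $\Lambda_k$, remove the zero measure, and normalize.

Under (i.), let $f$ be the density with respect to the mixture. Form the corresponding mixture of the laws $\Lambda_k(\cdot\,|\,\xi\ne0)$ and multiply it by $f(\xi/\xi(\mathscr X))$. The resulting law satisfies (D), and under it $\xi/\xi(\mathscr X)$ has the law of $P$. Take $T=\xi(\mathscr X)$.

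Finally, let the $\lambda_k$ be the values that the non-atomic part of $TP$ takes with positive probability, as in (8). If $G(B)=0$, then $P(B)=0$ almost surely, so $\lambda_k(B)=0$ for all $k$. □

Apart from a countable choice of the non-atomic part, these random measures have the form of Kleijn's two atomic phases. When $P\ll G$ almost surely, all atoms lie in the fixed countable set of atoms of $G$. Even for fixed atoms, theorem 4.2 has content, and it can be stated without reference to random measures.

**Corollary 5.2.** *Let $(X_j:j\in\mathbb N)$ be random variables with values in standard Borel spaces. Their joint law is dominated by a countable mixture of product laws if and only if, for every $S\subset\mathbb N$, it is dominated by the product of the laws of $X_S$ and $X_{S^c}$.*

*Proof.* Choose Borel injections $g_j$ of the value spaces into $[0,1]$, and apply theorem 4.2 to $\Phi=\sum_j2^{-j}g_j(X_j)\delta_j$. The range of this encoding is a product of Borel sets. Conditioning a product law on it, when it has positive probability, gives another product law. □

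## 6 Dirichlet-type and Pólya-tree histogram limits

### 6.1 Neutrality up to null sets

For a Dirichlet process, the variables $P(A)$, $P(\cdot\,|A)$ and $P(\cdot\,|A^c)$ are independent, and the first has a Beta law. Exact independence properties of this type characterize the Dirichlet family, up to degenerate cases (Fabius, 1973; Doksum, 1974). The existence of a joint density already forces atoms.

**Corollary 6.1.** *Let $P$ be a random probability measure on a Polish space, with mean measure $G$. Assume that for every Borel set $A$ with $0<G(A)<1$, we have $0<P(A)<1$ almost surely, and that the law of*

$$
\bigl(P(A),\,P(\cdot\,|A),\,P(\cdot\,|A^c)\bigr)
$$

*is dominated by a product of three probability measures, the first being Lebesgue measure on $(0,1)$. Then the law of $P$ is dominated by a countable mixture of normalized completely random laws, and $P$ is almost surely purely atomic.*

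*Proof.* Let $T$ be standard exponential and independent of $P$. The mapping $(t,p)\mapsto(tp,t(1-p))$ is a diffeomorphism of $(0,\infty)\times(0,1)$ onto $(0,\infty)^2$. So the joint law of $(TP(A),P(\cdot\,|A))$ and $(TP(A^c),P(\cdot\,|A^c))$ is dominated by a product. If $G(A)\in\{0,1\}$, one of the two restrictions of $TP$ vanishes. By lemma 2.2, $TP$ satisfies (D), and theorem 5.1 applies.

If $m(P)$ is the non-atomic mass of $P$, then $Tm(P)$ has a countably supported law by (8). Since $T$ is independent of $P$ and has a density, $m(P)=0$ almost surely. □

### 6.2 Pólya trees

Let $\mathscr X=(0,1]$, with dyadic partitions $\alpha_m=\{A_\varepsilon:\varepsilon\in\{0,1\}^m\}$. In a homogeneous Pólya tree, the splitting variables $P(A_{\varepsilon0}\,|\,A_\varepsilon)$ are independent, with law $\mathrm{Beta}(\beta_{m+1},\beta_{m+1})$ for $\varepsilon\in\{0,1\}^m$. Let $T$ be standard exponential and independent of $P$, and let $\Pi$ be the law of $TP$.

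**Example 6.2.** The level-$m$ histogram of $TP$ has a positive density on $(0,\infty)^{2^m}$. It is independent of the conditional measures $P(\cdot\,|A)$, $A\in\alpha_m$, which are mutually independent. Hence $\Pi$ is equivalent to $\Pi^A$ for every $A$ in the dyadic algebra $\mathscr R$, whatever the parameters $0<\beta_m<\infty$.

Yet $P$ is absolutely continuous for $\beta_m=m^2$ and continuous-singular for $\beta_m=1$ (Kraft, 1964; Ferguson, 1974). In both cases $TP$ is non-atomic and takes no value with positive probability, so $s(\Pi)=1$. Thus the Borel sets in (D) cannot be replaced by a generating algebra, and the uniformity in (D-hist) cannot be dropped. □

Pure atomicity does not guarantee domination either.

**Proposition 6.3.** *Let $\beta_m=c\,q^m$ with $c>0$ and $0<q<1$. Then $P$ is almost surely purely atomic. For $q=1/2$ it is a Dirichlet process. For $q\ne1/2$ its law is singular to every normalized completely random law.*

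*Proof.* The expected binary entropy of a $\mathrm{Beta}(\beta,\beta)$ variable is $\psi(2\beta+1)-\psi(\beta+1)=O(\beta)$, where $\psi$ is the digamma function. By the chain rule, the expected entropies of the histograms $P_{\alpha_m}$ are bounded. Monotone convergence gives $\int-\log P(\{x\})\,dP(x)<\infty$ almost surely, so $P$ is purely atomic. The case $q=1/2$ is classical (Ferguson, 1974).

For $\varepsilon\in\{0,1\}^m$, define the scale-invariant statistics

$$
Y_\varepsilon=\operatorname{sign}\bigl(P(A_{\varepsilon00})-P(A_{\varepsilon10})\bigr),\qquad Y'_\varepsilon=\operatorname{sign}\bigl(P(A_{\varepsilon01})-P(A_{\varepsilon11})\bigr).
$$

Let $\Lambda$ be a positive completely random law. Under $\Lambda$, these $2^{m+1}$ statistics are independent. Let $b_\varepsilon$ be the $\Lambda$-expectation of $Y_\varepsilon'$, and put

$$
S_m=2^{-m}\sum_{\varepsilon\in\{0,1\}^m}Y_\varepsilon(Y'_\varepsilon-b_\varepsilon).
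$$

Under $\Lambda$, $S_m$ has mean zero and variance at most $4\cdot2^{-m}$, so $S_m\to0$ almost surely.

Under the Pólya tree, the pairs $(Y_\varepsilon,Y'_\varepsilon)$ of level $m$ are independent and identically distributed, and $\mathbb EY_\varepsilon=0$. Hence $S_m-\kappa_m\to0$ almost surely, where $\kappa_m=\mathbb E(Y_\varepsilon Y'_\varepsilon)$. It remains to find the limit of $\kappa_m$.

For $V\sim\mathrm{Beta}(\beta,\beta)$ and $\beta\to0$, the pair $\beta(\log V,\log(1-V))$ converges in law to $(0,-E)$ or $(-E,0)$, each with probability $1/2$, where $E$ is standard exponential. Consider the two log-ratios whose signs are $Y_\varepsilon$ and $Y'_\varepsilon$, multiplied by $\beta_{m+1}$. Up to their order, they converge in law to

$$
(W,\;W-E_0+E_1)\qquad\text{or}\qquad(W+E_1,\;W-E_0),
$$

each with probability $1/2$. Here $W$ is standard Laplace, $E_0$ and $E_1$ are exponential with rate $q$, and all three are independent. The signs differ with probability $1/(2(1+q))$ in the first case and $1/(1+q)$ in the second. Therefore

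$$
\kappa_m\to1-\frac3{2(1+q)}=\frac{2q-1}{2(1+q)}.
$$

For $q\ne1/2$ this limit is non-zero, so the event $\{S_m\to0\}$ separates the two laws. □

For these atomic Pólya trees with $q\neq1/2$, theorem 5.1 shows that no choice of total mass $T$, however it depends on $P$, gives $TP$ a joint density across every Borel set.
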